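# Argument Stability and the Tail of the Generalization Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an $\alpha$-argument stable learning algorithm, the stability term of the generalization bound at confidence $1-\delta$ is at most of order $\alpha\sqrt{\log(1/\delta)}$ in a Hilbert space. Uniform stability alone gives $\alpha\log(1/\delta)$ and nothing better. We determine the exponent of $\log(1/\delta)$ in every infinite-dimensional Banach space. If the feature space has type $p$, the stability term is at most of order $\alpha\log^{1/p}(1/\delta)\log^{1-1/p}n$, where $n$ is the sample size. No martingale inequality in the space of hypotheses is needed. The power of $\log(1/\delta)$ cannot be improved beyond the best type of the feature space. For $1<p<2$, a multiscale construction shows that the power of $\log n$ is also optimal. We apply the bound to regularized empirical risk minimization and to selection among stable algorithms.

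## 1. Introduction

A learning algorithm whose loss changes little when one training example is replaced cannot overfit on average. How unlikely it is to overfit on a given sample has taken much longer to understand. Consider a $\beta$-uniformly stable algorithm with a loss bounded by $M$, and write $u=\log(1/\delta)$. Bousquet and Elisseeff (2002) gave the first exponential bound in this setting. Feldman and Vondrák (2018; 2019) and Bousquet et al. (2020) reduced its dependence on the sample size $n$, and Nguyen-Cung and Nguyen (2026a) proved that, with probability at least $1-\delta$, the generalization error is at most of order
$$
\beta u+M\sqrt{u/n}. \tag{1}
$$
Dewasurendra (2026) and Nguyen-Cung and Nguyen (2026b) showed that (1) is optimal for uniformly stable algorithms.

Many algorithms are stable in a stronger sense: the hypothesis itself moves by at most $\alpha$ in the norm of a Banach space. Liu et al. (2017) called this *argument stability* and studied it for linear prediction with Lipschitz losses. Assuming that the space of hypotheses is 2-smooth and its dual has type $p$, they confined the output to a ball around its mean and bounded the Rademacher complexity of that ball. The resulting stability term is of order
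$$
\alpha\sqrt u\; n^{1/p-1/2}. \tag{2}
$$
In a Hilbert space, (2) is sub-Gaussian, which is better than anything uniform stability can provide. For $p<2$ it contains a power of $n$, and without smoothness it is not available.

In this paper we ask which property of the space makes the tail lighter than exponential, and how light the tail then is. The answer depends only on the type of the dual. We prove that the stability term is at most of order
$$
\alpha\min\left\{u,\ u^{1/p}(\log n)^{1-1/p}\right\}. \tag{3}
$$
For argument stable algorithms, this improves on (1) by the factor $(u/\log n)^{1-1/p}$ once $u\ge\log n$. Compared with (2), it drops the smoothness assumption and replaces $n^{1/p-1/2}$ by $u^{1/p-1/2}$, at the cost of a logarithmic factor.

Two lower bounds complement (3). The first shows that, in every infinite-dimensional space, the optimal power of $u$ is the reciprocal of the best type of the dual. The second shows that the logarithm is necessary. For every $p\in(1,2)$, there are spaces with a dual of type $p$ in which the tail remains essentially exponential when $u$ is as large as $\log n/\log\log n$. In the worst case, therefore, the type starts to help only when $\delta$ is roughly polynomially small in $n$.

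Our upper bound uses an idea of Nguyen-Cung and Nguyen (2026a), who express an exponential moment as the expected number of fixed points of a random map on the discrete cube. They work in a regime where there are $O(1)$ fixed points. We need a much larger exponential parameter, for which fixed points can be numerous. We use the type of the feature space to show that the predictions at a few points almost determine a typical fixed point.

Section 2 sets up the problem and partitions the possible outputs into cells. Section 3 proves the generalization bounds and Section 4 proves the lower bounds. Section 5 gives applications, and Section 6 lists what remains open.

## 2. Argument Stability and Hypothesis Cells

Let $(\mathfrak B,\|\cdot\|)$ be a separable Banach space with dual $(\mathfrak B^*,\|\cdot\|_*)$. The sample $S=(Z_1,\dots,Z_n)$, $n\ge2$, consists of i.i.d. examples $Z_i=(X_i,Y_i)$ with $X_i\in\mathfrak B^*$ and $\|X_i\|_*\le B$. An algorithm maps $S$ to a hypothesis $h_S\in H\subseteq\mathfrak B$. Throughout, the loss takes values in $[0,M]$ and satisfies
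$$
|\ell(h,z)-\ell(h',z)|\le L\,|\langle h-h',x\rangle|\qquad\text{for all } h,h'\in H,\ z=(x,y).
$$
It need not be convex or smooth. We write $R(h)=\mathbb E\,\ell(h,Z)$ and $R_S(h)=\frac1n\sum_i\ell(h,Z_i)$.

**Definition 1 (Uniform Argument Stability; Liu et al., 2017).** An algorithm is $\alpha$-uniformly argument stable if $\|h_S-h_{S^i}\|\le\alpha$ almost surely for each $i$, where $S^i$ is obtained from $S$ by redrawing $Z_i$ independently.

Such an algorithm is uniformly stable with parameter $\beta=LB\alpha$. We keep this notation and assume $\beta>0$.

**Definition 2 (Type).** The space $\mathfrak B^*$ has type $p\in[1,2]$ with constant $C_p\ge1$ if, for all $x_1,\dots,x_m\in\mathfrak B^*$ and independent uniform signs $\sigma_i$,
$$
\mathbb E\Big\|\sum_i\sigma_ix_i\Big\|_*\le C_p\Big(\sum_i\|x_i\|_*^p\Big)^{1/p}.
$$

For $p>1$, we write $q=p/(p-1)$. We use the symmetrization and contraction inequalities in the following form (Ledoux and Talagrand, 1991). If $\xi_i$ are independent random elements of $\mathfrak B^*$, $\varphi$ is 1-Lipschitz, and $\mathcal F$ is a subset of the unit ball of $\mathfrak B$, then
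$$
\mathbb E\sup_{f\in\mathcal F}\sum_i\Big(\varphi(\langle f,\xi_i\rangle)-\mathbb E\varphi(\langle f,\xi_i\rangle)\Big)\le2\,\mathbb E\Big\|\sum_i\sigma_i\xi_i\Big\|_*. \tag{4}
$$

We argue conditionally on a double sample $(Z_i^+,Z_i^-)_{i\le n}$ of $2n$ independent examples. For $\varepsilon\in\{-1,1\}^n$, let $h_\varepsilon$ be the output on $(Z_i^{\varepsilon_i})_{i\le n}$. Put $f_\varepsilon=h_\varepsilon/\alpha$ and $x_i^\pm=X_i^\pm/B$. Each of the finitely many edges of the cube gives a pair of samples distributed as $(S,S^i)$. Hence, for almost every double sample,
$$
\|f_\varepsilon-f_{\varepsilon'}\|\le d(\varepsilon,\varepsilon')\qquad\text{for all }\varepsilon,\varepsilon', \tag{5}
$$
where $d$ is the Hamming distance. Fix such a double sample. For $f\in\mathfrak B$, define
$$
[f]_i=|\langle f,x_i^+\rangle|+|\langle f,x_i^-\rangle|,\qquad [f]=\frac1n\sum_{i=1}^n[f]_i.
$$

By (5), $[f_\varepsilon-f_{\varepsilon'}]\le2d(\varepsilon,\varepsilon')$. The next lemma cuts the cube into cells on which the predictions are, on average, much more stable than this. Its first step is the standard empirical form of the low-$M^*$ estimate (cf. Pajor and Tomczak-Jaegermann, 1986).

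**Lemma 1.** Let $\mathfrak B^*$ have type $p>1$, let $k\in\{1,\dots,n\}$, and put $\rho=C_pk^{-1/q}$. The cube can be partitioned into at most $n^{3k}$ cells such that any $\varepsilon,\varepsilon'$ in the same cell satisfy
$$
[f_\varepsilon-f_{\varepsilon'}]\le6\rho\,d(\varepsilon,\varepsilon').
$$

*Proof.* Draw $\xi_1,\dots,\xi_k$ independently and uniformly from the $2n$ points $x_i^\pm$. By (4) with $\varphi=-|\cdot|$,
$$
\mathbb E\sup_{\|f\|\le1}\Big(\frac{[f]}2-\frac1k\sum_{j=1}^k|\langle f,\xi_j\rangle|\Big)\le\frac2kC_pk^{1/p}=2\rho.
$$
We may therefore fix the $\xi_j$ so that
$$
[f]\le4\rho\|f\|+2\max_j|\langle f,\xi_j\rangle|\qquad\text{for all }f\in\mathfrak B.
$$
By (5), for each $j$ the numbers $\langle f_\varepsilon,\xi_j\rangle$ lie in an interval of length $2n$. Split it into $2n^2\le n^3$ pieces of length $1/n$. Put $\varepsilon$ and $\varepsilon'$ in the same cell if they fall in the same piece for every $j$. For distinct points of a cell,
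$$
[f_\varepsilon-f_{\varepsilon'}]\le4\rho\,d(\varepsilon,\varepsilon')+2/n\le6\rho\,d(\varepsilon,\varepsilon'),
$$
because $\rho\ge1/n$. ∎

## 3. Type of the Feature Space and Generalization Bound

For $u\ge1$, define
$$
\Phi(u,n)=\min\left\{u,\ q\,C_p\,u^{1/p}(\log n)^{1/q}\right\}.
$$

**Theorem 1.** There is a universal constant $C$ with the following property. Assume that $\mathfrak B^*$ has type $p\in(1,2]$ and that the algorithm is $\alpha$-uniformly argument stable. For every $u\ge1$, with probability at least $1-e^{-u}$,
$$
R(h_S)-R_S(h_S)\le C\Big(LB\alpha\,\Phi(u,n)+M\sqrt{\frac un}\Big). \tag{6}
$$
For every $a>1$, with the same probability,
$$
R(h_S)-\frac a{a-1}R_S(h_S)\le C\Big(LB\alpha\,\Phi(u,n)+\frac{aMu}n\Big). \tag{7}
$$
With $u$ in place of $\Phi(u,n)$, both bounds hold in every Banach space.

Applying (6) to the loss $M-\ell$ bounds the deviation in the other direction. Inequality (7) concerns the deformed generalization error, which Liu et al. (2017) bounded in Hilbert spaces. The last sentence of the theorem is known (Nguyen-Cung and Nguyen, 2026a; 2026b) and comes out of our proof as a special case. In a Hilbert space, (2) is better than (6) by a factor of up to $\sqrt{\log n}$.

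We derive the theorem from an exponential inequality. In the rest of this section, $c=10^{-7}$.

**Proposition 1.** Under the assumptions of Theorem 1, let $k\in\{0,\dots,n\}$ and let $\tau>0$ satisfy
$$
\tau\le\frac1{2M},\qquad n\tau\beta\le c\max\Big\{1,\frac{k^{1/q}}{qC_p}\Big\}.
$$
Then
$$
\mathbb E\prod_{i=1}^n\Big(1+\tau\big(R(h_S)-\ell(h_S,Z_i)\big)\Big)\le2n^{4k}.
$$
For $k=0$, no assumption on the type is needed.

The proof counts fixed points. Two fixed points can be at distance $m$ only if changing $m$ examples moves the predictions far enough to overturn $m$ random thresholds. The next lemma rules this out inside a cell when $m\ge k$.

**Lemma 2.** Let $k$ and $\rho$ be as in Lemma 1, let $0<\Lambda\le c/(q\rho)$, and let $\mathcal F=\{f:\|f\|\le1,\ [f]\le6\rho\}$. Let $s_1,\dots,s_n$ be independent positive random variables with $\mathbb P(s_i\le t)\le2t$ for all $t>0$. Define
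$$
N_m=\max_{f\in\mathcal F}\#\Big\{i:\ s_i\le\frac{\Lambda m}n[f]_i\Big\}.
$$
Then, with probability at least $1/2$, $N_m<m$ for all integers $m\ge k$.

In an arbitrary Banach space, the same conclusion holds with $k=1$ if $\Lambda\le c$ and $\mathcal F$ is the whole unit ball.

*Proof.* We first show that $\mathbb EN_m\le m/100$ for $m\ge k$. In the second case this is immediate, since $[f]_i\le2$ gives $\mathbb EN_m\le4\Lambda m$.

In the first case, put $t_i=ns_i/m$, so that $\mathbb P(t_i\le t)\le2tm/n$. Let
$$
\eta=\frac1{400},\qquad w_i=\frac{\mathbf 1\{t_i>\eta\}}{t_i},\qquad\varphi(y)=\min\{1,(|y|-1)_+\}.
$$
If $\eta<t_i\le\Lambda[f]_i$, then $4\Lambda w_i|\langle f,x_i^\pm\rangle|\ge2$ for one of the two signs. Hence
$$
N_m\le\#\{i:t_i\le\eta\}+\sum_\pm\ \sup_{f\in\mathcal F}\sum_i\varphi\big(4\Lambda w_i\langle f,x_i^\pm\rangle\big). \tag{8}
$$
The first term has expectation at most $2\eta m$. For a fixed $f\in\mathcal F$ and a fixed sign, the inner sum has expectation at most
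$$
\sum_i\mathbb P\big(t_i\le4\Lambda[f]_i\big)\le8\Lambda m[f]\le48\Lambda\rho m.
$$
By (4), the type inequality and Jensen's inequality, taking the supremum over $f$ adds at most $8\Lambda C_p(\sum_i\mathbb Ew_i^p)^{1/p}$ to this expectation. Moreover,
$$
\sum_i\mathbb Ew_i^p\le n\int_0^{1/\eta}py^{p-1}\,\frac{2m}{ny}\,dy=2qm\,\eta^{1-p}\le\frac{2qm}\eta.
$$
Since $m\ge k$, we have $C_pm^{1/p}\le\rho m$. Taking expectations in (8) now gives
$$
\mathbb EN_m\le2\eta m+\Big(96+\frac{32q}\eta\Big)\Lambda\rho m\le\frac m{100}.
$$

Next, omitting one index from the count lowers $N_m$ by at most one, and it does so for at most $N_m$ indices. The Efron–Stein inequality therefore gives $\operatorname{Var}N_m\le\mathbb EN_m$ (Boucheron et al., 2013, Section 3.3). By Chebyshev's inequality, $\mathbb P(N_m\ge m/2)\le1/(20m)$.

Thus, with probability at least $19/20$, we have $N_{m'}<m'/2$ for all $m'\in\{2k,4k,8k,\dots\}$. Given $m\ge k$, choose such an $m'$ with $m<m'\le2m$. Then $N_m\le N_{m'}<m$. ∎

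*Proof of Proposition 1.* Fix the double sample. Put $\Lambda=n\tau\beta$ and
$$
v_i(\varepsilon)=\ell(h_\varepsilon,Z_i^-)-\ell(h_\varepsilon,Z_i^+).
$$
Then $\tau|v_i|\le1/2$ and $|v_i(\varepsilon)-v_i(\varepsilon')|\le\beta[f_\varepsilon-f_{\varepsilon'}]_i$.

Let $U_1,\dots,U_n$ be independent and uniform on $[-1,1]$. Call $\varepsilon$ a *fixed point* if
$$
s_i(\varepsilon):=\varepsilon_i\big(U_i+\tau v_i(\varepsilon)\big)>0\qquad\text{for all }i.
$$
This event has probability $2^{-n}\prod_i(1+\tau\varepsilon_iv_i(\varepsilon))$. Conditionally on it, the $s_i(\varepsilon)$ are independent and uniform on $(0,1+\tau\varepsilon_iv_i(\varepsilon))$, so they satisfy the assumption of Lemma 2.

Suppose first that $\Lambda>c$. Then $k\ge1$ and $\Lambda\le c/(q\rho)$. Call a fixed point *good* if its variables $s_i(\varepsilon)$ satisfy the conclusion of Lemma 2. By that lemma,
$$
2^{-n}\sum_\varepsilon\prod_i\big(1+\tau\varepsilon_iv_i(\varepsilon)\big)\le2\,\mathbb E_U\#\{\text{good fixed points}\}. \tag{9}
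$$

Let $\varepsilon$ be a good fixed point, and let $\varepsilon'$ be another fixed point in the same cell of Lemma 1. Put $m=d(\varepsilon,\varepsilon')$ and $f=(f_\varepsilon-f_{\varepsilon'})/m$. By (5) and Lemma 1, $f\in\mathcal F$. At each of the $m$ coordinates where the two points differ, $\varepsilon_i(U_i+\tau v_i(\varepsilon'))<0$, so
$$
s_i(\varepsilon)\le\tau|v_i(\varepsilon)-v_i(\varepsilon')|\le\frac{\Lambda m}n[f]_i.
$$
Thus $N_m\ge m$, and goodness forces $m<k$. A cell therefore contains at most $\sum_{j<k}n^j\le n^k$ good fixed points. The right-hand side of (9) is at most $2n^{4k}$.

If $\Lambda\le c$, treat the cube as one cell and define goodness using the second part of Lemma 2. The same argument shows that there is at most one good fixed point, so the right-hand side of (9) is at most $2$.

Finally, average (9) over the double sample. For each $\varepsilon$, the samples $(Z_i^{\varepsilon_i})_i$ and $(Z_i^{-\varepsilon_i})_i$ are independent copies of $S$. Hence
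$$
\mathbb E\prod_i\Big(1+\tau\big(\ell(h_S,Z_i')-\ell(h_S,Z_i)\big)\Big)\le2n^{4k},
$$
where the $Z_i'$ are i.i.d. and independent of $S$. Integrating them out proves the claim. ∎

*Proof of Theorem 1.* Both bounds are trivial if $u>n/2$, so assume $u\le n/2$. Let
$$
k=\Big\lfloor\frac u{\log n}\Big\rfloor\le n,\qquad\Lambda_k=\max\Big\{1,\frac{k^{1/q}}{qC_p}\Big\}.
$$
If $k=0$, then $\Phi(u,n)=u$. Otherwise $k\ge u/(2\log n)$. In both cases $u/\Lambda_k\le2\Phi(u,n)$.

Fix $0<\tau_0\le1/(2M)$ and set $\tau=\min\{\tau_0,c\Lambda_k/(n\beta)\}$. By Proposition 1 and Markov's inequality, with probability at least $1-e^{-u}$ the product in the proposition is at most $2n^{4k}e^u\le e^{6u}$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, on this event
$$
R(h_S)-R_S(h_S)\le\tau V+\frac{6u}{n\tau}\le\tau_0V+\frac{6u}{n\tau_0}+\frac{12}c\,\beta\,\Phi(u,n),
$$
where $V=\frac1n\sum_i(R(h_S)-\ell(h_S,Z_i))^2$.

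For (6), use $V\le M^2$ and $\tau_0=M^{-1}\sqrt{u/(2n)}$. For (7), use $V\le M(R(h_S)+R_S(h_S))$ and $\tau_0=1/(2aM)$, and rearrange using $\frac{2a+1}{2a-1}\le\frac a{a-1}$ and $\frac{2a}{2a-1}\le2$. Taking $k=0$ throughout gives the last assertion. ∎

## 4. Lower Bounds

Both constructions use the same kind of learning problem. The feature is $X=x_J$, where $J$ is uniform on a finite set. The label $Y$ is an independent uniform sign. The loss is $M/2-y\langle h,x\rangle$, truncated to $[0,M]$, so $L=1$. Put
$$
W_j=\sum_{i:J_i=j}Y_i.
$$
Replacing one example changes $W$ by at most $2$ in the $\ell_1$ norm. Our algorithms will satisfy $|\langle h_S,x_j\rangle|\le M/2$, so no truncation occurs and
$$
R(h_S)-R_S(h_S)=\frac1n\sum_jW_j\langle h_S,x_j\rangle. \tag{10}
$$
They are deterministic and symmetric, and they are stable for every pair of neighboring samples.

### 4.1. The Power of the Confidence Parameter

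Let $p_*$ be the supremum of the $p\in[1,2]$ for which $\mathfrak B^*$ has type $p$.

**Theorem 2.** Let $\mathfrak B$ be infinite-dimensional. For all $\alpha>0$, $u\ge8$ and $k\in\{1,\dots,n\}$, there are a learning problem with $L=B=1$ and loss bound $M$, and an $\alpha$-uniformly argument stable algorithm, such that with probability greater than $e^{-u}$,
$$
R(h_S)-R_S(h_S)\ \ge\ \frac{\alpha\,u\,k^{1/p_*-1}}{144}\ =\ \frac M{12}\sqrt{\frac kn}.
$$

For $p_*=1$, this recovers the order $\alpha u$ known from Dewasurendra (2026) and Nguyen-Cung and Nguyen (2026b). The proof uses the margin by which a randomly shifted score wins, a device familiar from the graph decompositions of Miller et al. (2013).

*Proof.* By the theorem of Maurey and Pisier (1976), $\mathfrak B^*$ contains almost isometric copies of $\ell_{p_*}^k$. Hence there are $x_1,\dots,x_k$ in its unit ball such that
$$
\Big\|\sum_jb_jx_j\Big\|_*\ge\tfrac12\|b\|_{p_*}\ge\tfrac12k^{1/p_*-1}\|b\|_1\qquad\text{for all }b\in\mathbb R^k.
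$$
The left-hand side is the support function of the convex set $\{(\langle h,x_j\rangle)_j:\|h\|\le1\}$. This set therefore contains $[-\gamma,\gamma]^k$, where $\gamma=k^{1/p_*-1}/3$. For each $a\in\{-1,1\}^k$, choose $\phi_a$ in the unit ball of $\mathfrak B$ with $\langle\phi_a,x_j\rangle=\gamma a_j$ for all $j$.

Let $\lambda=\sqrt{k/n}$. For numbers $\Gamma_a$ to be fixed later, define
$$
T_a=\lambda\langle a,W\rangle+\Gamma_a,\qquad m_a=T_a-\max_{a'\ne a}T_{a'},\qquad h_S=\frac\alpha{4\lambda}\sum_a\min\Big\{\frac u2,(m_a)_+\Big\}\phi_a.
$$
At most one term of the sum is nonzero, so we may take $M=\alpha u\gamma/(4\lambda)$.

Replacing one example changes each $T_a$ by at most $2\lambda$ and each $m_a$ by at most $4\lambda$. If neighboring samples $S,S'$ have different winners $a,a'$, then
$$
m_a(S)+m_{a'}(S')\le(T_a-T_{a'})(S)-(T_a-T_{a'})(S')\le4\lambda.
$$
In all cases, $\|h_S-h_{S'}\|\le\alpha$.

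Now let the $\Gamma_a$ be independent standard Gumbel variables. Given $W$, the vector $a$ wins with probability $\pi_W(a)\propto e^{\lambda\langle a,W\rangle}$. Applying the same formula with the score of $a$ lowered by $u/2$ gives
$$
\mathbb P(m_a\ge u/2\mid W)\ge e^{-u/2}\pi_W(a). \tag{11}
$$

Draw $a$ from $\pi_W$, and put $\Theta=\lambda\langle a,W\rangle/k$ and $\zeta=\lambda W_1$. Direct computation gives $\mathbb E\zeta^2=1$ and $\mathbb E\zeta^4\le3+k/n\le4$, whence $\mathbb E|\zeta|^3\le2$. By $\tanh y\ge y/(1+y)$ for $y\ge0$ and the Cauchy–Schwarz inequality,
$$
\mathbb E\Theta=\mathbb E\,\zeta\tanh\zeta\ge\mathbb E\frac{\zeta^2}{1+|\zeta|}\ge\frac{(\mathbb E\zeta^2)^2}{\mathbb E\zeta^2(1+|\zeta|)}\ge\frac13.
$$
Also $\mathbb E\Theta^2\le1$. Thus $\frac13\le\frac16+\mathbb P(\Theta\ge\frac16)^{1/2}$, that is, $\mathbb P(\Theta\ge\frac16)\ge\frac1{36}$.

By (11), with probability at least $e^{-u/2}/36>e^{-u}$, some $a$ satisfies both $m_a\ge u/2$ and $\lambda\langle a,W\rangle\ge k/6$. Fix the $\Gamma_a$ so that this holds with at least the same probability over $S$. On this event, (10) equals
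$$
\frac{\alpha u\gamma}{8\lambda}\cdot\frac{\langle a,W\rangle}n\ge\frac{\alpha u\gamma}{48}=\frac{M\lambda}{12}.\qquad∎
$$

Call $\theta\ge0$ *admissible* for $\mathfrak B$ if there are constants $C,b$ such that the bound
$$
R(h_S)-R_S(h_S)\le C\Big(LB\alpha\,u^\theta\log^bn+M\sqrt{u/n}\Big)
$$
holds with probability at least $1-e^{-u}$, for all $n\ge2$, all $u\ge1$, all learning problems in $\mathfrak B$, and all $\alpha$-uniformly argument stable algorithms.

**Corollary 1.** In every infinite-dimensional space $\mathfrak B$, the infimum of the admissible exponents is $1/p_*$. In particular, an exponent below one is admissible if and only if $\mathfrak B^*$ has type $p$ for some $p>1$.

*Proof.* Theorem 1 shows that the infimum is at most $1/p_*$. For the converse, given $C$, apply Theorem 2 with $k=\lceil(24C)^2u\rceil$ and any $n\ge k$. The term $CM\sqrt{u/n}$ is at most half of the lower bound. The other half is at least a positive constant, depending on $C$, times $\alpha u^{1/p_*}$. Taking $n=k$ and letting $u\to\infty$ excludes every $\theta<1/p_*$. ∎

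### 4.2. The Power of the Logarithm

The factor $\log n$ in earlier bounds for uniform stability turned out to be removable. One might therefore expect Theorem 1 to hold with $u^{1/p}$ alone. The next theorem shows that it does not.

**Theorem 3.** For every $p\in(1,2)$ there is a constant $A$ with the following property. For every integer $u\ge A$ and every $r\ge2$, there are

- a sample size $n\le u^{Au}$,
- a finite-dimensional space $\mathfrak B$ whose dual has type $p$ with $C_p\le3\sqrt r$,
- a learning problem with $L=M=1$ and $B\le3u^{A/r}$, and
- an $\alpha$-uniformly argument stable algorithm with $\alpha=n^{-1/2}$,

such that, with probability greater than $e^{-u}$,
$$
R(h_S)-R_S(h_S)\ge\frac{\alpha u}{1000}.
$$

Here the sampling term $M\sqrt{u/n}=\alpha\sqrt u$ is negligible. Taking $r$ large and fixed shows that no stability term $LB\alpha u^\theta$ with $\theta<1$ is valid with constants depending only on $p$ and $C_p$. Taking $r=\log u$ gives $B=O(1)$, $C_p=O(\sqrt{\log u})$ and $\log n=O(u\log u)$. If $(\log n)^{1/q}$ in Theorem 1 could be replaced by $(\log n)^b$ with $b<1/q$, the resulting bound would be $o(\alpha u)$. Thus the power $1/q$ is optimal.

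The algorithm memorizes the labels with a strength $t$ that occasionally reaches $u$. On its own, this would make the stability parameter $u$ times too large. We cancel the excess by subtracting a function of a low-dimensional sketch of the sample. This function has slope close to $t$ everywhere, but its values are too small to affect the generalization error. The next lemma constructs it. A dot denotes the derivative along a line with direction $\xi$.

**Lemma 3.** Let $D,u\ge1$ be integers, let $\omega>0$, and put $K=50Du$. There are random Lipschitz functions $t:\mathbb R^D\to[0,u]$ and $V:\mathbb R^D\to\mathbb R^D$ such that:

1. Along every line with direction $\xi\in\{-1,1\}^D$, almost everywhere, $|\dot t|\le2/\omega$ and $\|\dot V-t\xi\|_1\le52D$.
2. $\|V(y)\|_\infty\le\omega K^{u-1}$ for all $y$.
3. $\mathbb P(t(y)=u)\ge2^{-u}$ for every fixed $y$.

*Proof.* We first construct a single scale. Put $\kappa=1/(50D)$. Let $\{y_a\}\in[-\frac12,\frac12)$ be $y_a$ minus its nearest integer, and let $d_a=\frac12-|\{y_a\}|$. Denote the ordered values of the $d_a$ by $d_{(1)}\le\dots\le d_{(D)}$. Define
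$$
g=\min_{1\le m\le D}\big(d_{(m)}-2\kappa m\big),\qquad w=\max\{\kappa,-g\},
$$
$$
\psi_a=\{y_a\}\min\{1,d_a/w\},\qquad\chi=\min\{1,g_+/\kappa\}.
$$
The functions $d_a$, $g$ and $w$ are 1-Lipschitz for the sup norm. The function $\psi_a$ is Lipschitz because $w\ge\kappa$ and $d_a$ vanishes where $\{y_a\}$ jumps.

If $d_a>w$, then $\dot\psi_a=\xi_a$. If $d_a\le w$, the derivative of $\min\{1,d_a/w\}$ is at most $2/w$ in absolute value, so $|\dot\psi_a-\xi_a|\le1+1/w$. Suppose exactly $m\ge1$ coordinates satisfy $d_a\le w$. Then $w\ge2\kappa m-d_{(m)}\ge2\kappa m-w$, so $m\le w/\kappa$. If $g>0$, there are no such coordinates. Consequently,
$$
\|\dot\psi-\xi\|_1\le D+1/\kappa=51D,\qquad\text{and}\qquad\dot\psi=\xi\ \text{ wherever }\chi>0. \tag{12}
$$
If $y$ is uniform modulo $\mathbb Z^D$, the $d_a$ are independent and uniform on $[0,\frac12]$. Hence
$$
\mathbb P(\chi<1)\le\sum_m\mathbb P\big(d_{(m)}<3\kappa m\big)\le\sum_m\binom Dm(6\kappa m)^m\le\sum_{m\ge1}\Big(\frac{6e}{50}\Big)^m\le\frac12. \tag{13}
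$$

We now nest $u$ scales. For $j=1,\dots,u$, let $b_j=\omega K^{u-j}$ and $y^{(j)}=y/b_j+\zeta_j$, where the $\zeta_j$ are independent and uniform on $[0,1]^D$. Set
$$
G_j=\prod_{i<j}\chi(y^{(i)}),\qquad t=\sum_{j=1}^uG_j,\qquad V=\sum_{j=1}^uG_j\,b_j\,\psi(y^{(j)}).
$$
Property 2 follows from $\|\psi\|_\infty\le\frac12$, and property 3 follows from (13) and independence.

For property 1, note that
$$
|\dot G_j|\le\sum_{i<j}\frac1{\kappa b_i}\le\frac2{\kappa Kb_j}=\frac2{ub_j},
$$
which gives $|\dot t|\le2/\omega$. Moreover,
$$
\dot V-t\xi=\sum_jG_j\big(\dot\psi(y^{(j)})-\xi\big)+\sum_j\dot G_j\,b_j\,\psi(y^{(j)}).
$$
The second sum has $\ell_1$ norm at most $D$. By (12), the $j$th term of the first sum is nonzero only if $G_j>0$ and $\chi(y^{(j)})=0$. This happens for at most one $j$, so the first sum has norm at most $51D$. ∎

*Proof of Theorem 3.* **Parameters.** Let $\theta=2/q\in(0,1)$ and $\eta=(2u)^{-\theta/(1-\theta)}$. For an integer $A_0$ depending only on $p$, put
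$$
D=u^{A_0},\qquad K=50Du,\qquad n=\big\lceil K^{u/(1/2-1/q)}\big\rceil.
$$
Then $\log n=O(u\log u)$. If $A_0$ is large enough, $D>4(u/\eta)^2\log n$ for all large $u$. By Hoeffding's inequality and a union bound, there are $\xi_1,\dots,\xi_n\in\{-1,1\}^D$ with $|\langle\xi_i,\xi_j\rangle|\le\eta D/u$ for $i\ne j$.

Let $\Xi$ be the $n\times D$ matrix with these rows, and let $Q=I-\Xi\Xi^\top/D$. The matrix $Q$ is symmetric with zero diagonal, and its entries are at most $\eta/u$ in absolute value.

**The space.** On $\mathbb C^n$, consider the norms
$$
\nu_0(x)=\max\{u\|Qx\|_\infty,\ \eta\|x\|_\infty\},\qquad\nu_1(x)=u\Big(2\|x\|_2^2+\frac2D\|\Xi^\top x\|_2^2\Big)^{1/2}.
$$
Since $\|Qx\|_\infty\le\|x\|_2+\|\Xi^\top x\|_2/\sqrt D$, we have $\nu_0\le\nu_1$. Let $\nu$ be their complex interpolation norm with parameter $\theta$. Then $\nu_0\le\nu\le\nu_0^{1-\theta}\nu_1^\theta$. In particular,
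$$
u\|Qx\|_\infty\le\nu(x),\qquad\nu(e_j)\le\eta^{1-\theta}(2u)^\theta=1.
$$
The map $(x_i)\mapsto\sum_i\sigma_ix_i$ is a contraction from $\ell_1(\nu_0)$ to $L_1(\nu_0)$. Since $\nu_1$ is Hilbertian, it is also a contraction from $\ell_2(\nu_1)$ to $L_2(\nu_1)$. As $1/p=(1-\theta)+\theta/2$, interpolation makes it a contraction from $\ell_p(\nu)$ to $L_p(\nu)$ (Bergh and Löfström, 1976, Theorems 4.1.2 and 5.1.2). Thus $\nu$ has type $p$ with constant one.

On $\mathbb R^n$, define
$$
\|x\|_*=\nu(x)+\|x\|_p+\|\Xi^\top x\|_r,
$$
and let $\mathfrak B$ be $\mathbb R^n$ with the dual norm. The space $\ell_p$ has type $p$ with constant $1$, and $\ell_r$ has type $2$ with constant at most $\sqrt r$. Hence $C_p\le2+\sqrt r\le3\sqrt r$. The features are the basis vectors $x_j=e_j$, which satisfy $\|e_j\|_*\le2+D^{1/r}\le3u^{A_0/r}$.

**The algorithm.** Take $t$ and $V$ from Lemma 3 with $\omega=n^{1/q}$. Then $\|V\|_\infty\le\sqrt n/50$. For $\mu\in[-1,1]^n$, define
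$$
F(\mu)=t(\Xi^\top\mu)\,\mu-\frac1D\,\Xi\,V(\Xi^\top\mu).
$$
The algorithm returns $h_S=\frac\alpha{104}F(\mu)$, where $\mu_j=\operatorname{sign}(W_j)\in\{-1,0,1\}$. Since $\|F\|_\infty\le u+\sqrt n/50\le2\sqrt n$, its predictions lie in $[-\frac12,\frac12]$.

Changing $\mu_j$ moves $\Xi^\top\mu$ in the direction $\xi_j$. Almost everywhere along any such segment,
$$
\partial_jF=t\,Qe_j+\dot t\,\mu-\frac1D\,\Xi\,(\dot V-t\xi_j).
$$
Using $\|\mu\|_q\le n^{1/q}$ and Lemma 3, we obtain for every $x$
$$
|\langle\partial_jF,x\rangle|\le u\|Qx\|_\infty+2\|x\|_p+52\|\Xi^\top x\|_\infty\le52\|x\|_*.
$$
Thus $F$ is 52-Lipschitz from the $\ell_1$ norm to $\mathfrak B$. Because $W$ is integer-valued, replacing one example changes $\mu$ by at most $2$ in $\ell_1$. The algorithm is therefore $\alpha$-uniformly argument stable.

**The generalization error.** We have $\|W\|_1\le n$. Counting the features that occur exactly once gives $\mathbb E\|W\|_1\ge n(1-1/n)^{n-1}\ge n/e$. Hence $\mathbb P(\|W\|_1\ge n/4)\ge0.15$.

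Each coordinate of $\Xi^\top W$ is a sum of $n$ independent signs, so $\mathbb E\|\Xi^\top W\|_1\le D\sqrt n$. By Markov's inequality, the event
$$
\|W\|_1\ge n/4,\qquad\|\Xi^\top W\|_1\le50D\sqrt n
$$
has probability at least $0.15-0.02>1/8$. By property 3 of Lemma 3 and Fubini's theorem, we can fix $(t,V)$ so that this event and $t(\Xi^\top\mu)=u$ hold together with probability at least $2^{-u}/8$. This exceeds $e^{-u}$ when $u\ge8$. When they hold,
$$
\langle F(\mu),W\rangle=u\|W\|_1-\frac1D\langle V,\Xi^\top W\rangle\ge\frac{un}4-n\ge\frac{un}8.
$$
By (10), the generalization error is at least $\alpha u/832$. ∎

## 5. Applications

### 5.1. Regularized Empirical Risk Minimization

Let $\mathfrak B=\ell_q$ with $2<q<\infty$, so that the features lie in $\ell_p$ and $C_p=1$. Suppose that $H$ is closed and convex and that the loss is convex in $h$. Let $h_S$ minimize $R_S(h)+\lambda\|h\|_q^q$ over $H$.

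**Corollary 2.** For every $u\ge1$, with probability at least $1-e^{-u}$,
$$
R(h_S)-R_S(h_S)\le C\left(2q\,LB\Big(\frac{LB}{\lambda n}\Big)^{p-1}u^{1/p}(\log n)^{1/q}+M\sqrt{\frac un}\right).
$$

*Proof.* We use the standard stability argument (Bousquet and Elisseeff, 2002; Wibisono et al., 2009). Let $h,h'$ be the outputs on neighboring samples and let $\bar h$ be their midpoint. Compare each output with $\bar h$ in its own objective and add the two inequalities. By convexity, the common examples can be dropped. Together with Clarkson's inequality, this gives
$$
\lambda2^{1-q}\|h-h'\|^q\le\lambda\big(\|h\|^q+\|h'\|^q-2\|\bar h\|^q\big)\le\frac{LB}n\|h-h'\|.
$$
Thus Theorem 1 applies with $\alpha=2(LB/(\lambda n))^{p-1}$. ∎

For example, take $q=3$ and fix $\lambda$, $L$ and $B$. The stability term is then of order $u^{2/3}(\log n)^{1/3}n^{-1/2}$, whereas (1) gives $u\,n^{-1/2}$ and (2) gives $u^{1/2}n^{-1/3}$.

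### 5.2. Selection Among Stable Algorithms

Very small failure probabilities arise whenever a bound must hold for many algorithms at once. Suppose an algorithm has $d$ hyperparameters, each ranging over at most $n$ values, and is $\alpha$-uniformly argument stable for every setting. Let $\hat h$ be its output for a setting chosen by an arbitrary rule from the training sample itself.

**Corollary 3.** If $\mathfrak B^*$ has type $p>1$, then with probability at least $1-n^{-d}$,
$$
R(\hat h)-R_S(\hat h)\le2C\left(qC_p\,LB\alpha\,d^{1/p}\log n+M\sqrt{\frac{d\log n}n}\right).
$$

*Proof.* Apply Theorem 1 with $u=2d\log n$ and take a union bound over the settings. ∎

The same union bound applied to (1) gives $d$ in place of $d^{1/p}$. When $\alpha$ is of order $n^{-1/2}$, the number of hyperparameters that can be tuned with a nontrivial guarantee rises from $n^{1/2}$ to $n^{p/2}$, up to logarithmic factors.

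## 6. Conclusion

We showed that the type of the feature space determines the tail of the generalization error of argument stable algorithms. Allowing logarithmic factors in the sample size, the optimal power of $\log(1/\delta)$ is $1/p_*$ in every infinite-dimensional Banach space. The sub-Gaussian tail in Hilbert spaces and the exponential tail of uniform stability are the two ends of this scale. For $1<p<2$, the factor $\log^{1-1/p}n$ in our bound cannot be replaced by a smaller power of $\log n$.

Two questions remain open. First, the optimality of the logarithmic factor is a statement about the worst space of a given type. We do not know whether a logarithm is needed when the space of hypotheses is also 2-smooth, as in $\ell_q$ with $q>2$. Second, Theorem 3 excludes $p=2$. We do not know whether a dual of type 2 is enough for a sub-Gaussian stability term that is free of $n$.
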